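# Random Walk Centrality with Additive Error in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random walk centrality $\mathcal H_u$ of a node $u$ is the expected time to reach $u$ from the stationary distribution $\pi$. Liu, Xie, Zehmakan and Zhang estimate every $\pi_u\mathcal H_u$ to additive error $\epsilon$, but their running time depends on hitting times and is a large polynomial on poorly connected graphs. We remove this dependence. For every connected undirected unweighted graph with $n$ nodes and $m$ edges, a randomized algorithm estimates all values $\mathcal H_u/(2m)$, all resistances to a pivot, and the diagonal of the Laplacian pseudoinverse to additive error $\epsilon$ in $n^{o(1)}(m+n/\epsilon)$ arithmetic operations. The guarantee of Liu et al. then costs $n^{o(1)}\min\{m+nd_{\max}/\epsilon,\ m\sqrt{n/\epsilon}\}$. For constant $\epsilon$, this is almost linear whenever the maximum degree $d_{\max}$ is within a factor $n^{o(1)}$ of the average. The proof shows that, where resistances are large, electrical potentials are locally close to one-dimensional, so that most of the network can be folded onto paths.

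**Index Terms.** Random walk centrality, effective resistance, Laplacian matrix, additive approximation, graph coarsening.

## I. Introduction

Random walk centrality (RWC) ranks a node by how quickly a random walk finds it. Computing it for all nodes amounts to computing the diagonal of an inverse Laplacian, which takes $\tilde O(mn)$ time with one linear solve per node.

Liu, Xie, Zehmakan and Zhang [1] reduce the task to one solve and the diagonal of a Laplacian inverse grounded at a pivot $v$. The performance theorem for their algorithm FastWalk states the guarantee
$$\pi_u|\tilde{\mathcal H}_u-\mathcal H_u|\le\epsilon\quad\text{for all }u\tag{1}$$
in time $O(l\cdot\mathrm{Tr}((I-P_v)^{-1}))+\tilde O(m)$. Here $P_v$ is the transition matrix with the pivot deleted, $\lambda$ is its spectral radius, and the sample size $l$ is $\epsilon^{-2}\log^{-2}\lambda$ times logarithmic factors. On a cycle, the trace and $1/(1-\lambda)$ are both of order $n^2$. The earlier additive algorithm of Angriman et al. [3] has a similar limitation, since its running time is cubic in the eccentricity of the pivot.

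Relative-error algorithms [2], [4], [5] do not close this gap. The diagonal entries can be of order $n$, so additive error $\epsilon$ may require relative error $\epsilon/n$. Even a running time linear in the inverse relative error would then be quadratic in $n$. To our knowledge, no subquadratic additive algorithm was known for general graphs of bounded degree.

Our main contributions are as follows. Graphs are connected, undirected and unweighted, $0<\epsilon\le1$, and the algorithms succeed with high probability.

- We estimate all $\mathcal H_u/(2m)$, all resistances $R(u,v)$ and all $L^\dagger_{uu}$ to additive error $\epsilon$ in time $(m+n/\epsilon)\exp(O(\sqrt{\log n\log\log n}))$ (Theorem 5.3). No other graph parameter enters the bound.
- We obtain (1) in time $n^{o(1)}\min\{m+nd_{\max}/\epsilon,\ m\sqrt{n/\epsilon}\}$ (Corollary 5.4). For graphs with very uneven degrees, this bound is not almost linear.
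- We prove a compression theorem (Theorem 4.7). It replaces a network by disjoint paths and few other edges, with a small *additive* change in a weighted $\ell_1$ norm of the Green's function.

The results are theoretical. Time counts operations on real numbers, and we make no claim of practical speed.

**Roadmap.** Section II collects definitions and tools. Section III expresses the diagonal through a second network. Section IV constructs that network, and Section V gives the recursive algorithm. Section VI discusses related work.

## II. Preliminaries

### A. Notations

The norm $\|\cdot\|$ and distances between vectors are $\ell_1$. We write $a\lesssim b$ for $a=O(b)$ with an absolute constant. For an input with $m$ edges, fix
$$M=2m,\qquad B=\exp\big(\sqrt{\ln M\ln\ln M}\big),\qquad \rho=B^2 .$$
We assume that $M$ exceeds a large constant. The notation $\tilde O$ hides powers of $\log M$.

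"With high probability" means with probability $1-M^{-c}$ for any desired constant $c$. We use polynomially many such events. Expectations are taken with the indicator that these events hold.

### B. Networks and Corresponding Matrices

A *network* $\Gamma$ is a connected multigraph with vertex set $V$, a root $g$, and edge resistances $r_e>0$, also called lengths. Loops are allowed, and $\deg x$ counts edge ends at $x$. The network $\Gamma/S$ is obtained by identifying $S$ with the root.

An *$(N,n)$-network*, where $n\le N\le M$, has at most $N$ edges, at most $n$ vertices, and lengths at most $N/n$. When we discuss such a network, $n$ denotes this bound.

Let $L$ be the Laplacian. The Green's function $G$ is the inverse of $L$ with the root's row and column deleted, extended by zeros. Let $R$ be the effective resistance metric, and let $R_e$ be the resistance between the ends of $e$. Put
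$$\sigma(x)=G(x,x)=R(x,g),\qquad h_z(x)=G(x,z)/\sigma(z).$$
Thus $h_z(x)$ is the probability that the walk from $x$ reaches $z$ before $g$. We set $h_g=0$.

We view edge $e$ as an oriented interval of length $r_e$ and extend vertex functions linearly. The increment of $F$ along $e$ is $\Delta_eF$, its derivative is $F'$, and its energy is $\mathcal E(F)=\int\|F'\|^2$. Integrals are with respect to length. We use these standard facts [16], [17].

- **(F1)** $R(x,z)=\sigma(x)+\sigma(z)-2G(x,z)$, and $G(x,z)\ge\sigma(z)-R(x,z)$.
- **(F2)** $\sum_eR_e/r_e=|V|-1$. In an $(N,n)$-network, $\sum_eR_e\le N$ and $\sigma\le N$.
- **(F3)** Changing one length by $t$ changes every entry of $G$ by at most $t$.
- **(F4)** If $\phi$ is linear on edges and $w$ is continuous and piecewise smooth, then $\int\phi'w'=\sum_x(L\phi)(x)w(x)$. In particular, $\int G(\cdot,s)'w'=w(s)-w(g)$.
- **(F5)** The resistance from $g$ to a point on an edge is a polynomial of degree at most two in the position of the point.

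### C. Random Walk Centrality

In the input graph, let $d_u$ be the degree, $\pi_u=d_u/(2m)$, and $\mathcal H_{iu}$ the hitting time from $i$ to $u$. Then $\mathcal H_u=\sum_i\pi_i\mathcal H_{iu}$. With the pivot $v$ as root,
$$\frac{\mathcal H_u}{2m}=(e_u-\pi)^\top L^\dagger(e_u-\pi)=\sigma(u)-2(G\pi)(u)+\pi^\top G\pi .\tag{2}$$
This is a form of the pivot identity of [1], [3]. Replacing $\pi$ by the uniform distribution gives $L^\dagger_{uu}$. It therefore suffices to estimate $\sigma$.

### D. Existing Methods

We use the following published results for networks with $N$ edges.

- **Solver [9].** In $\tilde O(N)$ time one can, with high probability, construct a linear operator $\tilde G$ with $(1-\eta)G\preceq\tilde G\preceq(1+\eta)G$. It can be applied in time $\tilde O(N\log(1/\eta))$. We first treat solves as exact, and remove this simplification in Section V-C.
- **Resistance estimates [4].** If the lengths have polynomial ratio, the resistances of $O(N)$ given pairs can be estimated within a factor 2 in $\tilde O(N)$ time, with high probability.
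- **Localization [10, Theorem 1.5].** Let $\Pi$ be the orthogonal projection of $\mathbb R^E$ onto the vectors $(\Delta_e\phi/\sqrt{r_e})_e$. The entrywise absolute value of $\Pi$ has spectral norm $O(\log^2|V|)$. Loops and parallel edges do not affect this bound.

The next two lemmas are also known, and we include their short proofs.

**Lemma 2.1 (sketching; cf. [12], [13], [6]).** *Consider polynomially many vectors. A probe returns the inner products of all of them with a vector $\xi$ of our choice. With high probability, for polynomially many prescribed pairs $a,b$:*

1. *$O(\log M)$ probes give a number in $[\|a\|,2\|a\|]$.*
2. *If $b\ne0$, then $O(\log M)$ probes give $\kappa$ with $\|a-\kappa b\|\le37\,\mathrm{dist}(a,\mathbb Rb)$.*
3. *$O(K\log M)$ probes give $\langle a,b\rangle$ to within $4\|a\|\|b\|/K$.*

*Proof.* If $\xi$ has independent standard Cauchy entries, then $\langle\xi,a\rangle$ is $\|a\|$ times a standard Cauchy variable. A rescaled median of absolute values gives (1).

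For (2), write $a=\kappa^*b+y$ with $\|y\|$ minimal. With probability above $3/4$, we have $|\langle\xi,y\rangle|\le6\|y\|$ and $|\langle\xi,b\rangle|\ge\|b\|/6$. Hence the median $\kappa$ of the ratios $\langle\xi,a\rangle/\langle\xi,b\rangle$ satisfies $|\kappa-\kappa^*|\|b\|\le36\|y\|$.

For (3), hash the coordinates into $K$ random buckets and take the inner product of the bucket sums. The expected absolute error is at most $\|a\|\|b\|/K$. Apply Markov's inequality and take a median. ∎

**Lemma 2.2 (exponential shifts [11]).** *A graph with nonnegative edge weights $\ell$ can be randomly partitioned in nearly linear time as follows. With high probability, each part has a center joined to each of its vertices by a path inside the part of weight at most 1. Any fixed ball of radius $t$ is split with probability $O(t\log M)$.*

*Proof.* Draw independent exponential variables $\zeta_z$ of rate $\Theta(\log M)$, so that all are at most 1 with high probability. Assign $x$ to the $z$ maximizing $\zeta_z-\mathrm{dist}_\ell(z,x)$, using one shortest-path computation. Every shortest path from that $z$ to $x$ is also assigned to $z$. The ball around $x$ is split only if the two largest values at $x$ differ by at most $2t$. By memorylessness, this has probability $O(t\log M)$. ∎

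## III. New Formulation of RWC

Let $S$ be a set of non-root vertices of $\Gamma$, and define
$$\Psi(u)=\sigma_\Gamma(u)-\sigma_{\Gamma/S}(u).$$
Let $p_u\in\mathbb R^S$ list the probabilities that the walk from $u$ first enters $S\cup\{g\}$ at each $s\in S$. The strong Markov property gives
$$G(u,x)-G_{\Gamma/S}(u,x)=\sum_{s\in S}p_u(s)G(s,x).\tag{3}$$

Now let $\hat\Gamma$ be any network, with a root-preserving map from $V$ to its vertices. Define $\hat G,\hat\Psi,\hat p_u$ using the images of $u$ and $S$. If several elements of $S$ have the same non-root image, $\hat p_u$ assigns its probability to one fixed representative.

**Theorem 3.1.** *Put $\Lambda=G-\hat G$, $a_u=\Lambda_{S,u}$ and $b_u=\Lambda_{S,S}\,p_u$. Then*
$$\Psi(u)=\hat\Psi(u)+\langle p_u+\hat p_u,\,a_u\rangle-\langle\hat p_u,\,b_u\rangle .\tag{4}$$

*Proof.* By (3), $G_{S,u}=G_{S,S}p_u$ and $\Psi(u)=p_u^\top G_{S,S}p_u$. The same identities hold in $\hat\Gamma$. Therefore
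$$\langle p_u+\hat p_u,a_u\rangle=(p_u+\hat p_u)^\top(G_{S,S}p_u-\hat G_{S,S}\hat p_u)=\Psi(u)-\hat\Psi(u)+\hat p_u^\top\Lambda_{S,S}p_u .\qquad∎$$

A probe of all four families of vectors takes $O(1)$ solves, since $u\mapsto\langle\xi,p_u\rangle$ is a harmonic extension of $\xi$. Moreover, $\|p_u\|,\|\hat p_u\|\le1$. By Lemma 2.1, the cost of correcting $\hat\Psi$ to $\Psi$ depends on $\|a_u\|+\|b_u\|$, however large $\Psi(u)$ may be.

This suggests three steps.

1. Write $\sigma$ as a telescoping sum of terms $\Psi$, by grounding more and more random vertices.
2. For each term, find a smaller network for which $a_u$ and $b_u$ are usually short.
3. Compute $\hat\Psi$ recursively and correct it by (4).

## IV. Fold Algorithm: Compressing the Network

In this section, $\Gamma$ is an $(N,n)$-network with $N\ge\rho^3$ and lengths at least $N^{-3}$. We are given nonnegative weights $\mu$ on the non-root vertices, of total mass at most $k$, where $1\le k\le4n$. Define
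$$\Phi(x)=(\mu_sG(x,s))_s,\qquad \omega=\rho^3+G\mu,\qquad \mathcal I(A)=\mu(A)+\int_A\frac{\|\Phi'\|^2}{\omega}.$$
Then $|\omega(x)-\omega(y)|\le\|\Phi(x)-\Phi(y)\|$ and $\omega\le5N^2$. One solve probes $\Phi$ at all vertices.

### A. Theoretical Foundation

For $\phi$ linear on edges and a continuous piecewise linear $\chi\ge0$, define the seminorm
$$\mathcal F_\chi(\phi)=\int|\chi'||\phi'|+\sum_x\chi(x)|(L\phi)(x)| .$$
Our first lemma limits how often two potentials can vary independently. It is a smoothed network version of Serre's two-dimensional compensated integrability inequality [14], [15]. We prove it directly.

**Lemma 4.1.** *Let $\phi,\psi$ be linear on edges, and let $\delta>0$. Let $\Omega$ be the set of pairs $(x,y)$ with $|\phi(x)-\phi(y)|\le\delta$ and $|\psi(x)-\psi(y)|\le\delta$. Then*
$$\iint_\Omega\chi(x)\chi(y)\big(\phi'(x)\psi'(y)-\phi'(y)\psi'(x)\big)^2\lesssim\delta^2\mathcal F_\chi(\phi)\mathcal F_\chi(\psi).$$

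*Proof.* Applying (F4) to $\chi w$ gives $\int\chi\phi'w'=\int w\,d\nu_\phi$, for a signed measure $\nu_\phi$ of total variation at most $\mathcal F_\chi(\phi)$. The same holds for $\psi$.

Put $A(t)=\delta\arctan(t/\delta)$ and $a=A'$. Then $|A|\le2\delta$, the function $a$ is even and positive, and $a\ge1/2$ on $[-\delta,\delta]$. For all real $s,t$,
$$\int\chi\phi'^2a(\phi-t)=\int A(\phi-t)\,d\nu_\phi\le2\delta\mathcal F_\chi(\phi),\tag{5}$$
$$\Big|\int\chi\phi'\psi'a(\phi-t)A(\psi-s)\Big|\le8\delta^2\mathcal F_\chi(\psi).\tag{6}$$
To see (6), write the integral as
$$\int\chi\psi'\,[A(\phi-t)A(\psi-s)]'-\int\chi\psi'^2A(\phi-t)a(\psi-s).$$
Bound the first term using $\nu_\psi$, and the second using (5) for $\psi$.

Use subscripts for evaluation at $x$ and $y$, and put $H=a(\phi_x-\phi_y)A(\psi_x-\psi_y)$. Differentiation gives
$$a(\phi_x-\phi_y)a(\psi_x-\psi_y)\big(\phi_x'^2\psi_y'^2-\phi'_x\psi'_x\phi'_y\psi'_y\big)=-\phi_x'^2\psi'_y\,\partial_yH-\phi'_x\phi'_y\psi'_y\,\partial_xH .$$
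Multiply by $\chi_x\chi_y$ and integrate. By symmetry in $x,y$, the left side becomes half the integral of
$$\chi_x\chi_y\,a(\phi_x-\phi_y)a(\psi_x-\psi_y)(\phi'_x\psi'_y-\phi'_y\psi'_x)^2 .$$
This is at least one eighth of the integral in the lemma. The right side becomes
$$-\iint\chi_x\phi_x'^2H\,dx\,d\nu_\psi(y)-\iint\chi_y\phi'_y\psi'_yH\,dy\,d\nu_\phi(x).$$
By (5) and (6), it is at most $12\delta^2\mathcal F_\chi(\phi)\mathcal F_\chi(\psi)$. ∎

We measure the failure of $\Phi'(x)$ and $\Phi'(y)$ to be parallel by
$$W(x,y)=\|\Phi'(y)\|\cdot\mathrm{dist}(\Phi'(x),\mathbb R\Phi'(y)).$$

**Lemma 4.2.** *For every $\delta>0$,*
$$\iint_{\|\Phi(x)-\Phi(y)\|\le\delta}\chi(x)\chi(y)W(x,y)^2\lesssim\delta^2\log^2M\,\Big(\sum_s\mathcal F_\chi(\Phi_s)\Big)^2 .$$

*Proof.* Let $\phi=\langle\xi,\Phi\rangle$ and $\psi=\langle\bar\xi,\Phi\rangle$, for independent Cauchy vectors $\xi,\bar\xi$. Truncate their entries at $M^2$ and apply Markov's inequality. This gives an event $\mathcal A$ of probability at least $0.9$ on which both $\mathcal F_\chi(\phi)$ and $\mathcal F_\chi(\psi)$ are $O(\log M)\sum_s\mathcal F_\chi(\Phi_s)$.

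Fix a pair $x,y$ in the domain. Given $\xi$, the variable $\phi'_x\psi'_y-\phi'_y\psi'_x$ is Cauchy with scale
$$\|\phi'_x\Phi'(y)-\phi'_y\Phi'(x)\|\ge|\phi'_y|\,\mathrm{dist}(\Phi'(x),\mathbb R\Phi'(y)).$$
So with probability at least $1/2$, three things hold together: $\mathcal A$ occurs, this variable has magnitude at least $10^{-4}W(x,y)$, and $|\phi_x-\phi_y|,|\psi_x-\psi_y|\le100\delta$. Apply Lemma 4.1 with $100\delta$, multiply by the indicator of $\mathcal A$, and take expectations. ∎

Hitting probabilities supply suitable functions $\chi$.

**Lemma 4.3.** *We have $\mathcal I(\Gamma)\lesssim k\log M$. For a vertex $z\ne g$ and $0<\alpha\le1/20$, put*
$$Z(z,\alpha)=\{h_z>1-3\alpha\},\qquad\chi=(h_z-1+3\alpha)_+/\alpha .$$
*Then*
$$\Big(\sum_s\mathcal F_\chi(\Phi_s)\Big)^2\lesssim\frac{\omega(z)}{\alpha^2\sigma(z)}\,\mathcal I(Z(z,\alpha)).$$

*Proof.* Write $G_s=G(\cdot,s)$. By Cauchy–Schwarz,
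$$\|\Phi'\|^2\le\omega\sum_s\frac{\mu_sG_s'^2}{G_s+1/k}.$$
By (F4), $\int G_s'^2/(G_s+1/k)=\ln(1+k\sigma(s))$. This proves the first claim.

Since $\chi(g)=0$, we have $\sum_s\mathcal F_\chi(\Phi_s)=\int|\chi'|\|\Phi'\|+\sum_s\mu_s\chi(s)$. Again by (F4),
$$\int h_z'^2\omega=\int h_z'(h_z\omega)'-\tfrac12\int(h_z^2)'\omega'=\frac{\omega(z)}{\sigma(z)}-\tfrac12\sum_s\mu_sh_z(s)^2\le\frac{\omega(z)}{\sigma(z)} .$$
Write $Z=Z(z,\alpha)$. Cauchy–Schwarz now bounds $(\int|\chi'|\|\Phi'\|)^2$ by $\alpha^{-2}(\omega(z)/\sigma(z))\mathcal I(Z)$.

Finally, $\chi\le3$ and $\mu(Z)\le2\sum_s\mu_sh_z(s)\le2\omega(z)/\sigma(z)$. Hence $(\sum_s\mu_s\chi(s))^2\le18\mu(Z)\omega(z)/\sigma(z)$. ∎

### B. Algorithm Design

The algorithm cuts the network into pieces on which $\Phi$ should lie near a line. It finds a coordinate along each line and identifies points with equal coordinates. We write $E(Y)$ for the edges with both ends in $Y$.

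**Algorithm 1: Fold$(\Gamma,\mu)$.**

*Step 1: Estimates.* Compute $\eta_e,\tilde R_e,\tilde\sigma(x)$ that overestimate $\|\Delta_e\Phi\|,R_e,\sigma(x)$ by a factor of at most 2. For $e=xy$ and $Y\subseteq V$, put
$$\gamma_e=\frac{\eta_e}{\max\{\omega(x),\omega(y)\}},\qquad q(Y)=|Y|+\sum_{e\text{ with an end in }Y}\frac{\tilde R_e}{r_e}.$$
By (F2), the sum of $q$ over disjoint sets is at most $5n$.

*Step 2: Regions.* Initially $V$ is the only active set. At stage $i=0,1,\dots$, put
$$t_i=2^{-i-2},\qquad \ell^i_e=\tilde R_e/\rho+\gamma_e/t_i .$$
Partition the subgraph induced by each active set, using Lemma 2.2 with weights $\ell^i$. A part $Y$ becomes a *region* if
$$\sum_{e\in E(Y)}\gamma_e^2/r_e\ge t_i^2q(Y)/\rho^2 .\tag{7}$$
Otherwise it is active at the next stage. After the first stage with $t_i\le N^{-7}$, the remaining parts become *flat* regions.

For a region created at stage $i$ with center $z_Y$, put $\delta_Y=t_i\,\omega(z_Y)$. For each edge $e$ leaving $Y$ with $\tilde R_e<1$, its *stub* is the initial fraction $\min\{1/2,\delta_Y/\eta_e\}$ of $e$. Let $Y^+$ consist of $Y$, its internal edges and its stubs. Put $\mathcal E_Y=\int_{Y^+}\|\Phi'\|^2$. Different sets $Y^+$ overlap only in edge midpoints.

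*Step 3: Cells.* In each region $Y$, compute overestimates $\tilde R^Y_e$, within a factor 2, of the resistances across edges of the induced network $\Gamma[Y]$. Set $\tilde R^Y_e=0$ on edges leaving $Y$. Put $\ell^Y_e=\ell_e^i+\tilde R^Y_e/\rho$, where $i$ is the stage of $Y$. Partition $\Gamma[Y]$ into *cells* using Lemma 2.2 with weights $\ell^Y$.

For a cell $X$, define the vertex function
$$\theta_X(x)=\min\{1,\ \rho\cdot\mathrm{dist}_{\ell^Y}(x,V\setminus X)\},$$
which vanishes outside $X$. The *core* of $X$ is the set of vertices where $\theta_X=1$.

*Step 4: Coordinates.* *Accept* a region if it contains a vertex $x$ with $(G\mu)(x)\le2\rho(1+\tilde\sigma(x))$. On an accepted flat region, set $\phi_Y=0$. On any other accepted region, do the following.

- Sample one internal edge or stub, with probability proportional to its length times $(\eta_e/r_e)^2$. Let $\beta_Y$ be the value of $\Phi'$ on it.
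- For each $e\in E(Y)$, use Lemma 2.1(2) to find $\kappa_e$ with $\|\Phi'(e)-\kappa_e\beta_Y\|\lesssim\mathrm{dist}(\Phi'(e),\mathbb R\beta_Y)$.
- With one solve in $\Gamma[Y]$, find $\phi_Y$ minimizing $\sum_{e\in E(Y)}r_e(\phi_Y'(e)-\kappa_e)^2$.

*Step 5: Quotient.* An edge is *folded* if both ends lie in one core of an accepted region $Y$. In each such core, list the values of $\phi_Y$ at its vertices. Subdivide its folded edges at these values, and identify the points of the core that have equal value. Delete the resulting loops on folded edges and merge parallel segments. Finally, raise any length below $N^{-3}$ to $N^{-3}$. The result is $\hat\Gamma$.

The subdivision need not be constructed. Consecutive values $a<b$ are joined with conductance $(b-a)^{-1}\sum_e|\Delta_e\phi_Y|/r_e$, where the sum is over the core's folded edges that span $[a,b]$. Sorting and a sweep compute these conductances. All regions share the same $O(\log M)$ probes of $\Phi$, so Fold takes $\tilde O(N)$ time.

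### C. Performance Analysis

**Lemma 4.4.** *Let $Y$ be a region, and write $z=z_Y$ and $\delta=\delta_Y$.*

1. *On $Y^+$ we have $\|\Phi-\Phi(z)\|\le3\delta$ and $\omega\le2\omega(z)$. Every $x\in Y$ has $\omega(x)\ge\frac34\omega(z)$ and $R(x,z)\le\rho$. Both ends of every edge carrying a stub of $Y$ are within resistance $\rho+1$ of $z$.*
2. *If $Y$ is not flat, then $1+\sum_{X\subseteq Y}\mathcal E(\theta_X)\lesssim\rho^2\mathcal E_Y/\delta^2$.*

*Proof.* (1) Each $x\in Y$ is joined to $z$ by a path with $\sum R_e\le\rho$ and $\sum\gamma_e\le t_i\le1/4$. Let $\omega^*$ be the maximum of $\omega$ on this path. Along the path, $\Phi$ and $\omega$ vary by at most $t_i\omega^*$. Hence $\omega^*\le\frac43\omega(z)$, $\omega(x)\ge\frac34\omega(z)$, and $\|\Phi(x)-\Phi(z)\|\le\frac43\delta$. The last bound extends to internal edges by convexity, and a stub adds at most $\delta$. The remaining claims follow from $\delta\le\omega(z)/4$ and the definition of stubs.

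(2) By (1), every edge with an end in $Y$ has $\gamma_e/t_i\le\frac43\eta_e/\delta$. Thus (7) gives $q(Y)\lesssim\rho^2\mathcal E_Y/\delta^2$.

We have $|\Delta_e\theta_X|\le\min\{1,\rho\ell^Y_e\}$. If $\tilde R_e\ge1$, then $(\Delta_e\theta_X)^2\le\tilde R_e$. Otherwise,
$$(\Delta_e\theta_X)^2\lesssim\tilde R_e+\tilde R^Y_e+\rho^2\min\{\eta_e,\delta\}^2/\delta^2 .$$
In this second case, the part of $e$ in $Y^+$ contributes at least $\min\{\eta_e,\delta\}^2/(8r_e)$ to $\mathcal E_Y$. Divide by $r_e$ and sum. Each edge meets at most two cells, and $\sum_e\tilde R^Y_e/r_e\le2|Y|$ by (F2). The total is $O(q(Y)+\rho^2\mathcal E_Y/\delta^2)$. Since $q(Y)\ge1$, the claim follows. ∎

**Lemma 4.5.** *The expected number of edges whose ends do not lie in a common core is $O(N\log^2M/\rho)$.*

*Proof.* We first show that, at every stage, the total weight of the edges inside active sets is $O(N/\rho)$. The terms $\tilde R_e/\rho$ satisfy this bound by (F2). At stage 0, Lemma 4.3 and $\sum r_e\le N^2/n$ give
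$$\sum_e\gamma_e\le2\int\frac{\|\Phi'\|}{\omega}\le2\Big(\frac{N^2}{n}\cdot\frac{\mathcal I(\Gamma)}{\rho^3}\Big)^{1/2}\lesssim\frac N\rho .$$
The sets active at stage $i+1$ violate (7). By Cauchy–Schwarz, their internal edges satisfy
$$\sum_e\gamma_e\le\Big(\frac{N^2}{n}\cdot\frac{5nt_i^2}{\rho^2}\Big)^{1/2}\lesssim\frac{t_{i+1}N}{\rho}.$$
Step 3 repeats some of these weights once. By (F2) in each $\Gamma[Y]$, it adds a further total weight of $O(N/\rho)$.

Fix an edge $e=xy$. At each partition of a set containing both ends, including the one in Step 3, consider the ball around $x$ of radius $\ell_e+1/\rho$. The ball is taken in the current induced subgraph, with the current weights $\ell$.

Suppose that none of these balls is split. Then $x,y$ end in one cell $X$. Weights only increase from one partition to the next. By induction, every path from $x$ or $y$ of final weight less than $1/\rho$ stays in the part containing $x$ at every partition. Hence both ends lie in the core of $X$.

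Each ball is split with probability $O((\ell_e+1/\rho)\log M)$. Sum over the edges and the $O(\log M)$ stages. ∎

Put
$$J=\lceil\sqrt{\ln M}\rceil,\qquad\alpha_j=20^{-j},\qquad\tau=\rho^2/\alpha_J\le B^5 .$$
Call an accepted non-flat region *high* if $\sigma(z_Y)\ge\tau$, and *low* otherwise. Acceptance and Lemma 4.4(1) imply $\omega(z_Y)\lesssim\rho^3+\rho\sigma(z_Y)$. Therefore
$$\omega(z_Y)\lesssim\rho\,\sigma(z_Y)\ \text{ if $Y$ is high},\qquad\omega(z_Y)\lesssim\rho\tau\ \text{ if $Y$ is low}.\tag{8}$$
The next lemma says that high regions are nearly one-dimensional in aggregate.

**Lemma 4.6.** *Let $w_Y=\delta_Y^{-2}\iint_{Y^+\times Y^+}W^2$. Then $\sum_{Y\text{ high}}w_Y\le B^{O(1)}k$.*

*Proof.* Divide the high regions into $O(\alpha_J^{-1}\log^2M)$ classes such that, within a class,
$$\delta\le\delta_Y<2\delta,\qquad\sigma_0\le\sigma(z_Y)<(1+\alpha_J)\sigma_0,$$
where $\sigma_0\ge\tau$. Fix a class, and let $w^*$ be its total weight. For a center $z$ in the class, let $w(z,\alpha)$ be the sum of $w_Y$ over the regions in the class with $R(z_Y,z)\le\alpha\sigma_0$.

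*Local bound.* Let $\alpha=\alpha_j$ with $1\le j\le J$. Since $\rho+1\le\alpha\sigma_0$, Lemma 4.4(1), (F1) and linearity give $h_z\ge1-2\alpha$ on every $Y^+$ counted in $w(z,\alpha)$. The function $\chi$ of Lemma 4.3 is therefore at least 1 there. Two points of the same $Y^+$ have images within $12\delta$ of each other. Lemmas 4.2 and 4.3 and (8) yield
$$w(z,\alpha)\lesssim\rho\,\alpha^{-2}\log^2M\cdot\mathcal I(Z(z,\alpha)).\tag{9}$$

*Disjointness.* Suppose that $Z(z,\alpha)$ and $Z(z',\alpha)$ intersect, for distinct centers $z,z'$ in the class. The function $h_z+h_{z'}$ is harmonic away from $z,z',g$. By the maximum principle,
$$2-6\alpha<1+G(z,z')/\sigma_0 .$$
Then (F1) gives $R(z,z')\le14\alpha\sigma_0$.

*Covering.* Regions with $w_Y<w^*/(2n)$ carry at most half of $w^*$. The center $z$ of any other region has $w(z,\alpha_J)\ge w^*/(2n)$ and $w(z,\alpha_0)\le w^*$. So we can assign it an index $1\le j\le J$ with
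$$w(z,\alpha_{j-1})\le(2n)^{1/J}w(z,\alpha_j)\le B\,w(z,\alpha_j).$$
Among the centers with index $j$, choose a maximal family whose pairwise resistances exceed $\alpha_{j-1}\sigma_0=20\alpha_j\sigma_0$. The sets $Z(z,\alpha_j)$ of this family are disjoint. By maximality and (9), the regions with index $j$ have total weight at most
$$\sum_zw(z,\alpha_{j-1})\lesssim B\rho\,\alpha_J^{-2}\log^2M\cdot\mathcal I(\Gamma).$$
Sum over indices and classes, and apply Lemma 4.3. ∎

Call a vertex $x$ *crowded* if $(G\mu)(x)>\rho(1+\sigma(x))$.

**Theorem 4.7.** *Under the assumptions of this section, Fold runs in $\tilde O(N)$ time. It returns a network $\hat\Gamma$ with at most $n$ vertices and lengths in $[N^{-3},N/n]$, together with a root-preserving map from $V$. The network consists of vertex-disjoint paths, possibly single vertices, and $N_0$ further edges, where*
$$\mathbb E N_0\lesssim\frac{N\log^2M}{\rho}+\sum_{x\text{ crowded}}\deg x .$$
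*Moreover,*
$$\mathbb E\sum_{s,t}\mu_s\mu_t\,|G(s,t)-\hat G(s,t)|\le B^{O(1)}k .$$

*Proof.* The folded edges of each core become a union of paths. Subdividing and merging edges does not increase the maximum length. Every vertex of a rejected region is crowded, so Lemma 4.5 bounds $N_0$.

For the error bound, we construct a map $D$ of small energy such that $\Phi-D$ is a function on the quotient. For each cell $X$ of an accepted region we define $D_X$ on $X$. We then set $D=\sum_X\theta_XD_X$ at the vertices. The discrete product rule gives
$$\mathcal E(D)\lesssim\sum_X\Big(\int_{E(X)}\|D_X'\|^2+\max_X\|D_X\|^2\,\mathcal E(\theta_X)\Big).\tag{10}$$

*Flat regions.* Take $D_X=\Phi-\Phi(z_Y)$. Here $\delta_Y\le5N^{-5}$ and all lengths are at least $N^{-3}$, so the total contribution to (10) is $O(N^{-6})$.

*Low regions.* Take the same $D_X$. By Lemma 4.4 and (8), region $Y$ contributes
$$O(\rho^2\mathcal E_Y)=O(\rho^2\omega(z_Y)\mathcal I(Y^+))=O(\rho^3\tau\,\mathcal I(Y^+)).$$
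By Lemma 4.3, these contributions sum to at most $B^{O(1)}k$.

*High regions.* Write $\beta=\beta_Y$, and put $Q_Y=\int_{E(Y)}\|\Phi'-\beta\phi_Y'\|^2$. The function $\phi^*=\langle\mathrm{sign}\,\beta,\Phi\rangle/\|\beta\|$ satisfies
$$\|\beta\|\,|{\phi^*}'(e)-\kappa_e|\le\|\Phi'(e)-\kappa_e\beta\| .$$
It is a candidate in the least-squares problem of Step 4. By the triangle inequality,
$$Q_Y\lesssim\int_{E(Y)}\mathrm{dist}(\Phi',\mathbb R\beta)^2 .$$
Each edge or stub is sampled with probability at most four times its share of $\mathcal E_Y$. Averaging over this choice gives
$$\mathbb EQ_Y\lesssim\delta_Y^2w_Y/\mathcal E_Y .$$

For a cell $X\subseteq Y$ with center $z_X$, let $D_X$ be $\Phi-\beta\phi_Y$ minus its value at $z_X$. For $x\in X$, the unit electrical flow $f$ from $x$ to $z_X$ in $\Gamma[Y]$ has energy at most $\rho$, by Step 3. Therefore
$$\|D_X(x)\|\le\sum_{e\in E(Y)}|f_e|\,\|\Delta_e(\Phi-\beta\phi_Y)\|\le\sqrt{\rho Q_Y}.$$
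By Lemma 4.4(2), $Y$ contributes $O(\rho^3Q_Y\mathcal E_Y/\delta_Y^2)$ to (10). Its expected contribution is thus $O(\rho^3w_Y)$. Lemma 4.6 now gives
$$\mathbb E\,\mathcal E(D)\le B^{O(1)}k .$$

*From energy to the Green's function.* Consider the quotient in Step 5 before loops are deleted, segments are merged and lengths are raised. It has the same edges as the subdivided network $\Gamma$. Write $\nabla F=(\Delta_eF/\sqrt{r_e})_e$ on these edges, and let $\Pi$ project onto gradients of functions on the quotient. By (F4), $\nabla\hat G(\cdot,s)=\Pi\nabla G(\cdot,s)$. Hence
$$G(s,t)-\hat G(s,t)=\langle\nabla G(\cdot,s),(I-\Pi)\nabla G(\cdot,t)\rangle .$$
On each core of an accepted region and on its folded edges, $\Phi-D$ is an affine function of $\phi_Y$. So $(I-\Pi)\nabla(\Phi_s-D_s)=0$ for every $s$, and
$$\mu_s\mu_t\,(G-\hat G)(s,t)=\langle\nabla D_s,(I-\Pi)\nabla D_t\rangle .$$
Put $y_e=\|\Delta_eD\|/\sqrt{r_e}$, and let $|\Pi|$ be the entrywise absolute value of $\Pi$. Summing absolute values over $s,t$ and applying localization gives the bound
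$$y^\top(I+|\Pi|)y\lesssim\log^2M\cdot\mathcal E(D).$$
Deleting loops and merging parallel segments preserve $\hat G$. By (F3), raising lengths adds at most $k^2nN^{-3}\le4k$. ∎

## V. FoldDiag Algorithm: Sampling Terminals

### A. The Sampling Algorithm

Let $\Gamma$ be an $(N,n)$-network with $N\ge B^6$ and lengths at least $N^{-3}$. Let $U$ be the nonempty set of vertices still to be estimated. Call the instance *dense* if $n\le N/B$, and *sparse* otherwise.

Draw independent vertices $x_1,x_2,\dots$ from the distribution $\pi(x)\propto\deg x$. Let $2^{j^*}$ be the largest power of two that is at most $\min\{n,N/B\}$. Put
$$T_j=\{g\}\cup\{x_i:i<2^j\}\quad(0\le j\le j^*),\qquad T_{j^*+1}=V .$$
At level $j$, apply Section III to $\Gamma/T_j$ and $S=T_{j+1}\setminus T_j$. The resulting functions satisfy $\sigma=\sum_{j=0}^{j^*}\Psi_j$.

Let $\upsilon$ be the uniform distribution on $U$. At level $j$, obtain $\hat\Gamma$ by running Fold on $\Gamma/T_j$ with
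$$\mu=\mathbf 1_S+2^j\upsilon+2^j\sum_u\upsilon(u)p_u,\qquad k=4\cdot2^j,\tag{11}$$
discarding any mass at the root. The last sum takes one solve. We have $|S|\le2^j$ for $j<j^*$, and $|S|<2^{j+1}$ at the last level of a dense instance. So $\mu$ has mass less than $k\le4n$.

There is one exception. At the last level of a sparse instance, we take $\hat\Gamma$ to be a single vertex. Then $\hat G=0$, $\hat p_u=0$ and $\hat\Psi=0$, and we may set $b_u=0$ in (4).

Let $\mathrm{err}(u)$ be the sum of $\|a_u\|+\|b_u\|$ over all levels.

**Lemma 5.1.** *With probability at least $3/4$, every level has $N_0\le N/B$. For an absolute constant $c_0$, we have $\mathbb E\sum_u\upsilon(u)\,\mathrm{err}(u)\le B^{c_0}$.*

*Proof.* Fix a level $j$, and let $G,\sigma,h_z$ refer to $\Gamma/T_j$. For every fixed $x$,
$$\mathbb E\sum_z\pi(z)h_z(x)\le2^{-j}.\tag{12}$$
Indeed, regard $z$ as one more sample. Among $2^j$ exchangeable samples, at most one is visited by the walk from $x$ strictly before all the others.

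By (3), $Gp_u\le Ge_u$ pointwise. Hence $G\mu\le G\mu^0$, where
$$\mu^0=\sum_{i=2^j}^{2^{j+1}-1}e_{x_i}+2^{j+1}\upsilon .$$
At the last level of a dense instance, replace the first sum by $\mathbf 1_V$. In both cases, $\mu^0$ is independent of $T_j$ and has mass at most $4\cdot2^j$.

A crowded vertex $z$ satisfies $\sum_x\mu^0_xh_z(x)>\rho$. By (12), the expected $\pi$-measure of crowded vertices is at most $4/\rho$. Theorem 4.7 then bounds the expected sum of $N_0$ over all levels by $O(N\log^3M/\rho)$. Markov's inequality gives the first claim.

At a level where Fold is used, (11) gives
$$\sum_u\upsilon(u)(\|a_u\|+\|b_u\|)\le2^{-j}\sum_{s,t}\mu_s\mu_t|G(s,t)-\hat G(s,t)| .$$
By Theorem 4.7, this has expectation at most $B^{O(1)}$.

At the exceptional level, all lengths are less than $B$, and $2^j>N/(2B)$. A ball of $t$ hops that avoids the root has $\pi$-measure at least $t/(2N)$. So with high probability every vertex is within $O(B\log M)$ hops of $T_j$, and $\sigma\lesssim B^2\log M$. Consequently,
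$$\|a_u\|=\sum_z\sigma(z)h_z(u)\lesssim B^2\log M\cdot N\sum_z\pi(z)h_z(u).$$
By (12), this has expectation $O(B^3\log M)$. ∎

**Lemma 5.2.** *Suppose that a level built by Fold has $N_0\le N/B$. Then all values $\hat\Psi(u)$ can be obtained to within $\epsilon'$ by $\tilde O(N)$ work and two computations of $\sigma$. Each computation is on an $(N',n')$-network with $N'=O(N/B)$, to accuracy $\epsilon'/(4B)$.*

*Proof.* In a dense instance, $\hat\Gamma$ has at most $n+N_0\le2N/B$ edges. After dividing lengths by $B$, both $\hat\Gamma$ and $\hat\Gamma/S$ are $(2N/B,n)$-networks.

In a sparse instance, mark the root, the images of $S$, the ends of the $N_0$ further edges, and the ends of the paths. By connectivity, every path contains the root or an end of a further edge. So there are $O(N/B)$ marks.

Suppress the unmarked vertices by adding resistances in series. The paths have total length at most $n\cdot N/n=N$, and all further edges have length less than $B$. Subdivide into edges of length at most $B$, and add the midpoint of every edge. This leaves $O(N/B)$ vertices and edges. Dividing lengths by $B$ gives an $(N',N')$-network. Its quotient by $S$ is the second instance.

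Every suppressed vertex is a known point on one of these edges. By (F5), its resistance to the root is recovered by quadratic interpolation from the two ends and the midpoint. Interpolation multiplies errors by at most $5/4$. ∎

**Algorithm 2: FoldDiag$(\Gamma,N,n,\epsilon)$, for $0<\epsilon\le1$.**

1. If $N\le B^6$ or $\epsilon\le1/N$, compute $\sigma$ with one solve per vertex and return.
2. Raise all lengths below $N^{-3}$ to $N^{-3}$. Set $U=V$.
3. While $U\neq\emptyset$, perform the following round.
   - Draw fresh samples and build all levels. If some level has $N_0>N/B$, end the round.
   - Use Lemma 5.2 and recursion to estimate every $\hat\Psi_j(u)$ to within $\epsilon/(2j^*+2)$.
   - Use Lemma 2.1 to overestimate $\mathrm{err}(u)$ within a factor 2, and to estimate the inner products in (4) with $K=\lceil B^{c_0+1}/\epsilon\rceil$.
   - For each $u\in U$ whose estimate of $\mathrm{err}(u)$ is at most $16B^{c_0}$, output the sum of the estimates (4) over all levels, and remove $u$ from $U$.

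### B. Performance Analysis

**Theorem 5.3 (main theorem).** *Let a connected undirected unweighted graph have $n$ nodes and $m$ edges. Let $v$ be any node, and let $0<\epsilon\le1$. With high probability, in time*
$$(m+n/\epsilon)\exp\big(O(\sqrt{\log n\log\log n})\big),$$
*one can estimate $R(u,v)$, $L^\dagger_{uu}$ and $\mathcal H_u/(2m)$ for all nodes $u$, each to additive error $\epsilon$.*

*Proof.* We show that FoldDiag estimates $\sigma$ to within $\epsilon$ on any $(N,n)$-network, in time $B^{O(1)}N/\epsilon$.

*Accuracy.* By (F3), Step 2 changes $\sigma$ by at most $N^{-2}\le\epsilon/N$. By induction, the recursive estimates contribute at most $\epsilon/2$. An output vertex has $\mathrm{err}(u)\le16B^{c_0}$, so the sketches contribute at most $8\,\mathrm{err}(u)/K\le128\epsilon/B$. The total is at most $\epsilon$.

*Number of rounds.* By Lemma 5.1 and Markov's inequality, each round has constant probability of being completed with the average of $\mathrm{err}$ over $U$ at most $4B^{c_0}$. In that case at least half of $U$ has $\mathrm{err}(u)\le8B^{c_0}$ and is removed. So $O(\log M)$ rounds suffice with high probability.

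*Time.* Step 1, when it applies, costs $\tilde O(N^2\log(2/\epsilon))\le B^{O(1)}N/\epsilon$. Otherwise the work outside recursive calls is $\tilde O(NK)=B^{O(1)}N/\epsilon$.

There are $O(\log^2M)$ recursive calls. Each has size $O(N/B)$ and accuracy $\Omega(\epsilon/(B\log M))$, so the ratio $N/\epsilon$ grows by a factor $O(\log M)$ per call. The depth is $O(\log M/\log B)$. The total time is therefore
$$(\log M)^{O(\log M/\log B)}B^{O(1)}N/\epsilon=B^{O(1)}N/\epsilon .$$

Finally, root the input graph at $v$ and give every edge length $2m/n$. This is a $(2m,n)$-network. Run FoldDiag with accuracy $\min\{1,\epsilon m/n\}$ and scale back. This gives $R(u,v)$ to within $\epsilon/2$, in time $B^{O(1)}(m+n/\epsilon)$. Equation (2) and two more solves give the other quantities. ∎

**Corollary 5.4.** *Under the assumptions of Theorem 5.3, estimates with $\pi_u|\tilde{\mathcal H}_u-\mathcal H_u|\le\epsilon$ for all $u$ can be computed with high probability in time*
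$$n^{o(1)}\min\Big\{m+\frac{nd_{\max}}{\epsilon},\ \ m\sqrt{\frac n\epsilon}\Big\}.$$

*Proof.* By (2), it suffices to estimate $\sigma(u)$ to within $\epsilon/(2d_u)$. Theorem 5.3 with accuracy $\epsilon/(2d_{\max})$ gives the first bound.

For the second, put $d=m\sqrt{\epsilon/n}$. If $d\ge1$, use accuracy $\epsilon/(2d)$, and make one extra solve for each of the at most $2m/d$ nodes of degree above $d$. The time is $n^{o(1)}(m+nd/\epsilon+m^2/d)$. If $d<1$, then $\epsilon=O(1/n)$, and one solve per node meets the bound. ∎

**Remark 5.5.** When hitting times to the pivot are small, a direct sketch in the manner of [6] is preferable. The value $d_u\sigma(u)$ is the inner product of $e_u$ with $(d_xG(u,x))_x$, a vector of norm $\mathcal H_{uv}=O(\log n/(1-\lambda))$. So Lemma 2.1(3) gives (1) in time $\tilde O(m/((1-\lambda)\epsilon))$.

We have $1-\lambda\le n/m$ and $\mathrm{Tr}((I-P_v)^{-1})\ge n-1$. Hence this time is at most $\tilde O(\epsilon^{-1}(1-\lambda)^{-2}\mathrm{Tr}((I-P_v)^{-1}))$, which saves a factor $1/\epsilon$ in the sampling term of FastWalk when $\lambda\ge1/2$.

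### C. Inexact Solves

Outside Step 1 of FoldDiag, we have $\epsilon>1/M$, and all lengths lie in $[M^{-3},M]$. For each network, fix one linear solver with $\eta=M^{-c}$, where $c$ is a large constant. Every computed Green's function and harmonic measure then has error $M^{-c+O(1)}$, both entrywise and in energy. We call errors of this size negligible. They enter the analysis in four places.

1. **The map $\Phi$.** Define $\Phi$ and $\omega$ in Section IV using $\tilde G$. All probes are then exact for this $\Phi$, and $|\omega(x)-\omega(y)|\le\|\Phi(x)-\Phi(y)\|$ still holds. Lemmas 4.1 and 4.2 apply to arbitrary maps that are linear on edges. Since $\mathcal F_\chi$ is a seminorm, Lemma 4.3 holds up to constant factors and a negligible additive term. That term is summed at most $n$ times per family in Lemma 4.6. The acceptance test has a factor 2 of slack.
2. **The coordinate $\phi_Y$.** An approximate least-squares solve adds $O(\eta^2\mathcal E_Y)$ to $Q_Y$, which is negligible.
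3. **The quotient.** In the last part of the proof of Theorem 4.7, add to $D$ the difference between the exact and computed maps $\Phi$. This difference has negligible energy.
4. **The levels.** Round the last term of (11) upward, so that the computed $\mu$ dominates the exact one. Its mass stays below $k$. The function $G\mu$ increases by less than 1, which the definition of a crowded vertex absorbs. The vectors in (4) change negligibly, and so do their norms and inner products.

Thus all the stated bounds hold with the solver of [9].

## VI. Related Work

The closest results are the additive algorithms of Liu et al. [1] and Angriman et al. [3]. Both use one solve and sample spanning trees. For the diagonal of $L^\dagger$, the algorithm of [3] takes time $\tilde O(m\,\mathrm{ecc}(v)^3\epsilon^{-2})$. Theorem 5.3 removes the eccentricity and lowers the exponent of $1/\epsilon$ to one, at the price of a factor $n^{o(1)}$.

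For relative error, random projection takes time $\tilde O(m\epsilon^{-2})$ for resistances [4] and for RWC [2]. Chu et al. [5] estimate all edge resistances in time $m^{1+o(1)}\epsilon^{-1.5}$. Faster sketches are known for expanders [6]–[8]. Our use of an inner product of two vectors with small $\ell_1$ norms follows Dwaraknath, Karmarkar and Sidford [6]. Here it is applied to the difference of two Green's functions, as in multilevel Monte Carlo methods [18].

Random terminals are standard in vertex sparsification [19]. The first bound in Lemma 4.3 adapts an energy argument from the localization proof of Schild, Rao and Srivastava [10]. Lemma 4.1 is an inequality of Serre's type [14], [15], and its proof resembles Bony's interaction estimate [20]. Hino [21] proved a qualitative counterpart of local one-dimensionality for certain self-similar fractals. We are not aware of an earlier use of these inequalities to compress electrical networks.

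## VII. Conclusion

On connected undirected unweighted graphs, the values $\mathcal H_u/(2m)$ and the diagonal of $L^\dagger$ can be estimated to additive error $\epsilon$ in time $n^{o(1)}(m+n/\epsilon)$, regardless of diameter and mixing time. The algorithm folds the network at each level of a random grounding sequence and sketches the resulting error.

Two questions remain. The first is whether the factor $n^{o(1)}$ can be made polylogarithmic. The second is whether the degree-weighted guarantee (1) can be achieved in almost-linear time when the degrees are very uneven.
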